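# Quality of Minimax Play Versus Depth of Search Is Undecidable on Finite-State Game Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Game playing programs look ahead, estimate the positions they reach, and back the estimates up by minimaxing. Nau discovered that on some trees, called pathological, deeper search drives this procedure toward random play. He asked for a theorem saying exactly which trees these are.

We show that in his model of evaluation errors, apart from a null set of error distributions, an effective theorem of this kind exists only when the answer is trivial. <u>For every branching factor b ≥ 2 and almost every error distribution, either every b-ary game tree is pathological, or it is undecidable whether a b-ary tree with finitely many types of node is pathological.</u> An explicit inequality tells which case holds. The second holds, for example, for binary trees and a win/loss evaluation function with any error rate strictly between 0 and (3−√5)/2.

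In the second case, the probability of correct play can be made to follow any computation as the depth grows, passing among perfect, random, and always wrong play. For win/loss evaluations with conditional error rates in a suitable interval, this remains true when the errors are dependent.

## INTRODUCTION

A player who cannot search a game to its end must stop at some depth and rely on a fallible evaluation function. Whether it pays to stop later is a basic question about tree search. Nau [8] constructed trees T(r,s), each with four types of node, and proved that on most of them the probability of a correct move tends to that of a random move. He wanted a necessary and sufficient condition for this behavior on arbitrary trees. The obstacle he identified was that only a tree with a repeating structure gives a recursion for the probabilities involved.

Later work settled several special cases. Pearl [12] found the limiting minimax value of a uniform tree with independent, identically distributed leaves, and Martin and Stasiński [5] proved convergence on Galton–Watson trees. Nau [9, 10] showed that for suitable evaluation functions, every tree of large enough constant branching factor is pathological. Schrüfer [15] gave conditions for the presence and absence of pathology in a class of random trees. Lorenz and Monien [4] described the root error of a fixed finite tree as the leaf errors tend to zero. Experiments [11] relate pathology to the branching factor, the number of evaluation values, and the similarity of nearby positions.

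This paper concerns trees with finitely many types of node, for which the recursion is available. Its major result is that <u>for almost every error distribution, minimaxing either is pathological on all b-ary trees, or can simulate any computer program as the search deepens</u>. In the latter case no algorithm recognizes the pathological trees.

Undecidability for the iteration of general polynomial maps was recently proved in [14]. As we do, that paper stores counters in the logarithms of numbers, and uses a growing unit to make errors summable. The maps which come from game trees present further difficulties. They are monotone, since raising an evaluation never lowers a minimax value. Their starting point is set by the evaluation function and the depth, so we cannot choose it. Also, every node must have exactly b children, so no value can be passed up unchanged. Monotonicity is the most serious restriction. Under its strong form, typical orbits of smooth maps converge to cycles [13].

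The construction also uses several classical devices. These are amplification by AND and OR [7], von Neumann's double-line representation of negation [17], and two banks of registers updated in turn by a clock, as in Branicky's simulation of machines by continuous systems [2].

## A MATHEMATICAL MODEL

Fix b ≥ 2. A *b-ary game tree* is an infinite tree in which every node has b children. Max moves at even depths and Min at odd depths. Each node has a sign. A Max node is "+" if and only if some child is "+", and a Min node is "+" if and only if all its children are. If the game is ended at any depth, with the signs there as outcomes, then the "+" nodes are the forced wins for Max. The root is "+", and a move from it is *correct* if it leads to a "+" node.

The tree is *finite-state* if it is generated from a root type by a finite table, which gives each type a player, a sign, and a list of b child types. Nau's trees are finite-state.

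We use Nau's model of an evaluation function f with range {0,…,n}. For a probability vector P = (p(0),…,p(n)),

$$\Pr[f=i\mid +]=\Pr[f=n-i\mid -]=p(i).$$

Distinct nodes are evaluated independently, even if they have the same type.

A search to depth d evaluates the nodes at depth d, called the *horizon*, and minimaxes. The player chooses uniformly among the children of the root which have the highest value. Let Q(d) be the probability that this move is correct. If r of the b moves are correct, the tree is *P-pathological* when Q(d) → r/b.

Let ξ be the root of x^b + x = 1 in (1/2, 1). For 1 ≤ t ≤ n, put

$$\alpha_t=\Pr[f\ge t\mid +],\qquad \beta_t=\Pr[f\ge t\mid -].$$

Call P *regular* if p(0)p(n) > 0 and no α_t or β_t equals ξ. Almost every P is regular. Since ξ is irrational, so is every rational P with positive entries. Call P *discriminating* if ξ lies strictly between α_t and β_t for some t. Because α_{n+1−t} = 1−β_t, neither definition changes when ξ is replaced by 1−ξ.

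For example, let b = 2, so that ξ = (√5−1)/2. The vector (ε, 1−ε) is regular and discriminating whenever 0 < ε < (3−√5)/2.

For a fixed t, the bit "the value is at least t" is backed up by OR at Max nodes and by AND at Min nodes. Its probability is therefore backed up by the operations

$$x\vee y=x+y-xy,\qquad x\wedge y=xy.$$

These are increasing and associative. With ¬x = 1−x they obey De Morgan's laws. They are not idempotent: x∨x is about 2x when x is small.

Write ξ_d = ξ for even d and ξ_d = 1−ξ for odd d. The *height* of a node is its distance above the horizon. Logarithms are to base 2.

**LEMMA 1.** Fix the parity of d. Let the horizon bits be independent, each equal to 1 with probability x ∈ (0,1), where x ≠ ξ_d. There is a κ > 0 such that, except with probability at most $2^{-\kappa 2^{h/2}}$, the bit of a node of height h is 1 if x > ξ_d and 0 if x < ξ_d.

*Proof.* The iterates of x ↦ 1−(1−x^b)^b tend to 0 on [0,ξ) and to 1 on (ξ,1] (Pearl [12]; see also [9]). This fact and its dual show that the exceptional probability δ_h tends to 0. Of two consecutive backup steps, one raises δ_h to the power b and the other multiplies it by at most b. Hence b²δ_{h+2} ≤ (b²δ_h)². As δ_h < 1 for every h, the bound follows. ∎

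## A PROGRAMMABLE TREE

A *counter machine* has finitely many states and finitely many nonnegative counters, initially zero. At each step, the state and the set of zero counters determine the next state and a change Δ ∈ {−1,0,1} in each counter. A zero counter is never decreased. Halting is represented by an absorbing state. Such machines can simulate every Turing machine [6]. Let q_k be the state and m_i(k) the value of counter i after k steps. Together these form *configuration k*.

**THEOREM 1.** Fix b ≥ 2 and a regular, discriminating P. Given a counter machine each of whose states is marked 0, 1/b, or 1, one can compute integers D, B ≥ 2 and a finite-state b-ary game tree, with exactly one correct move at the root, having the following property. Whenever q_k and q_{k+1} have the same mark μ,

$$|Q(d)-\mu|\le 100^{-d/D}\qquad\text{for all } d \text{ with } DB^k\le d\le DB^{k+1}.$$

Thus multiplying the depth by B advances the machine one step, and the state of the machine decides how well the player plays.

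The proof occupies the next two sections. The first builds the machine out of ∧ and ∨. The second places it in a b-ary tree.

## A MONOTONE MACHINE

A *system* is a finite set of variables with values in [0,1], each having an update formula built from the variables with ∧, ∨, and ¬. All variables are updated together at times τ = 0, 1, 2, …. A prime denotes the next value. The system is *monotone* if ¬ does not occur.

Our monotone systems contain four *seeds*:

$$c'=c,\qquad s'=s\wedge s,\qquad \bar c\,'=\bar c,\qquad \bar s\,'=\bar s\vee\bar s.$$

An initial state is *θ-admissible* if the seeds lie in [θ, 1−θ]. The other variables may start anywhere in [0,1]. A quantity is *off* at time τ if it is at most 2^{−τ}, and *on* if it is at least 1−2^{−τ}.

**PROPOSITION 1.** Given a rational θ ∈ (0,1/2) and a counter machine, one can compute integers D₀, B ≥ 2 and a monotone system, with a variable o_E for each set E of states, such that the following holds. From every θ-admissible initial state, and for D₀B^k − 1 ≤ τ ≤ D₀B^{k+1}, the variable o_E is on if q_k and q_{k+1} both belong to E, and off if neither does. The integer D₀ can be made as large as desired.

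### Removing negation

We shall describe a system with negations and then double it. Push all negations down to the variables, and give each variable z a partner z̄. The new formula for z is the old one with each ¬y replaced by ȳ. The formula for z̄ is obtained from this by exchanging ∧ with ∨ and each variable with its partner. The result is monotone.

Call z and 1−z̄ the two *readings* of z. By De Morgan's laws, each reading of z at time τ+1 is the value of the original formula for z when every occurrence of a variable is given one of its readings at time τ.

The two readings need not agree. Therefore, *a bound on a variable will mean a bound on both readings, and a bound on a formula will hold for every choice of readings*. Intuitively, the two readings of a signal will switch at times which differ by a bounded factor. The clock will multiply time by a much larger factor between one event and the next.

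### Stages and signals

Choose an integer γ ≥ 2 such that 2/γ ≤ −log x ≤ γ/2 on [θ, 1−θ]. Put

$$A=4\gamma,\qquad K=4A^2,\qquad \Lambda=K^{10},\qquad a_j=AK^j,\qquad e_j=4AK^j=K^{j+1}/A.$$

*Stage j* is the time interval [a_j, e_j]. The phrase "in stages i to j" refers to all of [a_i, e_j], including the gaps between stages. A quantity z has *level* ℓ if

$$K^\ell/\gamma\le-\log z\le\gamma K^\ell.$$

Raising z to the power K^i, which is an AND of K^i copies, adds i to its level.

Let J be a large multiple of 8. We consider only stages j ≥ J−8. Every requirement on J below is an explicit inequality involving γ and the size of the machine, so a suitable J can be computed.

A quantity is *firmly* off or on at time τ if it is within 2^{−Λτ} of 0 or 1. From time a_j onward, this error is at most $\eta_j=2^{-K^{j+10}}$. For large J,

$$2e_{j+8}\,\eta_j\le 2^{-e_{j+8}},\qquad \eta_j\le 2^{-\gamma K^{j+5}}.\tag{1}$$

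The seed s satisfies $2^{-\gamma2^\tau}\le s\le 2^{-2^\tau/\gamma}$, so it is off at all times considered. We use it in place of any empty disjunction. Define

$$\sigma_j=(\neg s)^{N_j},\qquad N_j=2^{2^{K^j}}.$$

The inequalities 1−Nx ≤ (1−x)^N ≤ exp(−Nx) show that σ_j is off up to time e_{j−1} and on from time a_j.

For a formula F, let [F] be the OR of 2Λ copies of F^{2Λ}. Suppose that F has N input occurrences, counting each σ_j as one input. Suppose also that the inputs which are on or off determine a truth value for F gate by gate, where one false input suffices to decide an AND and one true input an OR. Then F is within N2^{−τ} of that value, and [F] is within (2ΛN2^{−τ})^{2Λ} of it. Below, N never depends on J. So for large J, the quantity [F] is firmly on or firmly off, according to the truth value.

### Registers and timers

We shall construct eight formulas φ_j, indexed modulo 8, with the following property.

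**(I)** For every j ≥ J−8, φ_j is firmly on in stage j and firmly off in stages j+1 to j+7.

A *register* r and a *timer* x, *cleared by* φ_j and having the formula w as *input*, are variables with the updates

$$r'=\neg\varphi_j\wedge\bigl(r\vee(\varphi_{j+1}\wedge w)\bigr),\qquad x'=\neg\varphi_j\wedge(w\vee x\vee x).$$

The next two lemmas assume (I). In their proofs, a conclusion about time τ uses the hypotheses only at times before τ.

**LEMMA 2.** Let r be a register cleared by φ_j.

(a) If w is firmly off in stages j to j+2, then r is off from e_j to e_{j+8}. If w is firmly on in those stages, then r is on in stages j+2 to j+7.

(b) Let ℓ ≤ j+4 and 0 < u ≤ v ≤ γ. Suppose that in stages j to j+2,

$$(1-\eta_j)2^{-vK^\ell}\le w\le 2^{-uK^\ell}+3\eta_j.$$

Then in stages j+2 to j+7,

$$uK^\ell-\log(5e_{j+8})\le-\log r\le vK^\ell+1.$$

*Proof.* Write η = η_j and H = e_{j+8}. Suppose that w₀ ≤ w ≤ w₁ in stages j to j+2.

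At time e_j we have r ≤ η. Each later step up to time H adds at most w₁+η, because either w ≤ w₁ or φ_{j+1} is firmly off. Hence r ≤ H(w₁+η) from e_j to H.

At time a_{j+1}+1 we have r ≥ (1−η)²w₀. Each later step up to time e_{j+7} preserves at least a fraction 1−η of r. Hence r ≥ (1−Hη)w₀ in stages j+2 to j+7.

Both parts follow from these bounds and (1). ∎

**LEMMA 3.** Let x be a timer cleared by φ_j.

(a) If j+2 ≤ ℓ ≤ j+5 and w has level ℓ in stages j to ℓ−1, then x is off from e_j to e_{ℓ−1}.

(b) If w has a level ℓ ≤ j+2 in stage j+1, then x is on in stages j+2 to j+7.

*Proof.* Write η = η_j.

(a) Put $W=2^{-K^\ell/\gamma}$. At time e_j we have x ≤ η ≤ W, and afterwards x′ ≤ 2x+W. Thus x ≤ 2^τW at each time τ in question. This is at most 2^{−τ}, since 2τ ≤ 2K^ℓ/A ≤ K^ℓ/γ.

(b) At time a_{j+1}+1 we have $x\ge 2^{-\gamma K^{j+2}-1}$. From then until e_{j+7},

$$x'\ge(1-\eta)\,x(2-x).$$

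The right side is increasing in x, and is at least √2·x for x ≤ 1/2. So x reaches 1/2 within 2γK^{j+2} steps.

Also 1−x′ ≤ η+(1−x)². After one more step, y = 2(1−x) is at most 2/3, and it satisfies y′ ≤ max(4η, y²). After O(j) further steps, 1−x is at most 2η, and it remains so. For large J, all this happens by the time

$$a_{j+1}+2\gamma K^{j+2}+O(j)\le a_{j+2}.$$

Now apply (1). ∎

### Proof of Proposition 1

Add to the machine a counter numbered 0 which is never changed. The system has the seeds c and s, the outputs defined below, and the following variables.

1. For each state q and each counter i, there are *master* registers M_q and M_i cleared by φ₄. Their inputs are given below.

2. For each q and i, there are *secondary* registers S_q and S_i cleared by φ₀, with inputs [M_q] and M_i.

3. For each counter i, there is a timer y_i cleared by φ₂, with input $S_i^{K^7}$.

4. There are eight clock timers x_j, indexed modulo 8, with x_j cleared by φ_{j−2}. The input is $M_0^{K^j}$ for j = 0,…,3 and $S_0^{K^j}$ for j = 4,…,7.

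For J−8 ≤ j < J, define

$$\varphi_j=\bigl[(\sigma_j\wedge\neg\sigma_{j+1})\vee(\sigma_{j+8}\wedge x_j\wedge\neg x_{j+1})\bigr].\tag{2}$$

The first term drives the first turn of the clock. The second drives all later turns.

Read S_q as "the state is q" and y_i as "counter i is positive." In these terms let G_q be a Boolean formula saying that the next state is q. Let G_{i,Δ} say that counter i is about to change by Δ. The input of M_q is [σ_J ∧ G_q], except that for the initial state it is [¬σ_J ∨ (σ_J ∧ G_q)]. The input of M_i is

$$\bigl([\neg\sigma_J]\wedge c^{K^J}\bigr)\ \vee\bigvee_{\Delta=-1}^{1}\Bigl([\sigma_J\wedge G_{i,\Delta}]\wedge S_i^{K^{8-3\Delta}}\Bigr).\tag{3}$$

Put J_k = J+8k. A bank of registers *holds configuration k* if its register for q_k is on, its other state registers are off, and its register for each counter i has level J_k − 3m_i(k). We prove (I) together with the following assertions.

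**(II)** For k ≥ 0, the masters hold configuration k in stages J_k−2 to J_k+3. The secondaries hold it in stages J_k+2 to J_k+7.

**(III)** For k ≥ 0, in stages J_k+4 to J_k+6, the timer y_i is on if m_i(k) > 0 and off otherwise.

**(IV)** For j ≥ J, the timer x_j is off from e_{j−2} to e_{j−1} and on in stages j to j+5.

The proof is by induction on time. Assertions (II)–(IV) at time τ will follow from assertions at earlier times. Assertion (I) at time τ will then follow from (IV) at that time.

*Assertion (II).* The masters are written with configuration k from their inputs in stages J_k−4 to J_k−2. If k = 0, then σ_J is off in those stages. If k > 0, then σ_J is on, the secondaries hold configuration k−1, and the y_i give its zero tests. In either case the state inputs firmly describe q_k. Also, the appropriate one of the four brackets in (3) is firmly on, and the other three are firmly off. Apply Lemma 2 with j = J_k−4.

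The secondaries are written from their inputs in stages J_k to J_k+2, when the masters hold configuration k. Apply Lemma 2 with j = J_k.

We must check that the errors allowed by Lemma 2(b) do not accumulate. Carry through the induction an interval containing (−log r)/K^ℓ, where r is a counter register and ℓ is its intended level. The first input, $c^{K^J}$, has the interval [2/γ, γ/2]. The powers in (3) change ℓ correctly and leave the interval unchanged. Since m_i(k) ≤ k, configuration k has ℓ ≥ J+5k. Each of its two writings therefore widens the interval at each end by at most

$$\log(5e_{J_k+8})\,/\,K^{J+5k}.$$

The sum over all writings is O(JK^{−J}), which is below 1/γ for large J. So the interval stays inside [1/γ, γ], as required.

*Assertion (III).* Put j = J_k+2. In stages j to j+5, the input of y_i has level j+5−3m_i(k). Apply Lemma 3(a) if m_i(k) = 0, and Lemma 3(b) otherwise.

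*Assertion (IV).* By (II), the input of x_j has level j in stages j−2 to j−1. Apply both parts of Lemma 3, with j−2 as the clearing stage.

*Assertion (I).* For j < J, the signals σ alone decide (2) in stage j and in stages j+1 to j+7, with the required values. For j ≥ J, the truth value is that of x_j ∧ ¬x_{j+1}. In stage j, the timer x_j is on and x_{j+1} is off. In stages j+1 to j+6, the timer x_{j+1} is on. From e_{j+6} to e_{j+7}, the timer x_j = x_{j+8} is off. This proves (I) and completes the induction.

Finally, let

$$o_E'=\Bigl[\,\bigvee_{q\in E}(M_q\vee S_q)\Bigr].$$

At every time in stages J_k+2 to J_k+10, at least one of $S_{q_k}$ and $M_{q_{k+1}}$ is on. For q ∉ {q_k, q_{k+1}}, both M_q and S_q are off throughout those stages, by Lemma 2(a) applied to configurations k and k+1.

Take D₀ = 2a_{J+2} and B = K⁸. If D₀B^k−1 ≤ τ ≤ D₀B^{k+1}, then τ−1 lies in the stages just named. The proposition follows. ∎

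## FROM THE MACHINE TO THE TREE

Take the system of Proposition 1 and two sets of states E₊ and E₋. The value of θ will be chosen later.

Write each update formula with two-input gates. Lay all the formulas out on rows 0,…,L, where L is a large multiple of 6. A gate at depth i in its formula goes on row 6i if it is ∧, and on row 6i+3 if it is ∨. Insert nodes with one child so that each formula starts on row 0, each edge descends one row, and every variable occurrence is on row L. Identify each such occurrence with the row 0 node of that variable's formula. Give the even rows to Min and the odd rows to Max.

Make two copies of this table of types. Every node of one copy is "+" and every node of the other is "−". These are the *machine nodes*.

Let U₊ and U₋ denote the b-ary trees whose nodes are all "+" and all "−", with either player to move. A *pad* is a node with one child U₊ and b−1 children U₋. It is a *low* pad, with sign "−", if Min moves there. It is a *high* pad, with sign "+", if Max moves there. Bring every machine node up to b children by adding low pads at Max nodes and high pads at Min nodes. The signs remain consistent.

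The root has one "+" child, the row 0 node of $o_{E_+}$ in the "+" copy. Its other b−1 children are copies of the row 0 node of $o_{E_-}$ in the "−" copy. This defines a finite-state b-ary game tree.

Fix the parity of d. Call a pair (α,β) ∈ (0,1)² *separated* if ξ_d lies strictly between α and β. Give the horizon independent bits, equal to 1 with probability α at "+" nodes and β at "−" nodes. The *unpadded computation from y* assigns y to every horizon machine node and backs it up with the pads deleted.

**LEMMA 4.** For a separated pair there are y₀, y₁ ∈ (0,1), depending only on b, α, β, and the parity, with the following property. At every machine node, the probability that the bit is 1 lies between the values of the unpadded computations from y₀ and from y₁.

*Proof.* By Lemma 1, the bit of one of U₊ and U₋ tends to 0 in probability, and that of the other tends to 1. Each pad has both as children. So for some κ > 0 and all h ≥ 0, a low pad of height h has bit 0, and a high pad has bit 1, except with probability at most $\delta_h=2^{-\kappa2^{h/2}}$.

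Let μ_h be the least distance from {0,1} of the probability at a machine node of height h. Consider a machine node of height h+1. Let z be its probability, and let g be the value computed from its machine children alone. Then min(g, 1−g) ≥ μ_h², and min(g, 1−g) ≥ μ_h if the node is not a gate. At a Max node,

$$g\le z\le g+b\delta_h,\qquad 1-z\ge(1-g)(1-\delta_h)^b.\tag{4}$$

At a Min node the same holds with z and g replaced by 1−z and 1−g.

Gates occur at only one height in every three. Hence −log μ_{h+3} ≤ −2 log μ_h + O(1), and so

$$\mu_h\ge 2^{-C2^{h/3}}.$$

The constant C does not depend on the system or on d.

Write O(x) = x/(1−x) for the odds of x. By (4) and its dual, O(z)/O(g) lies between 1/R_h and R_h, where

$$R_h=\bigl(1+b\,\delta_h\,2^{2C2^{h/3}}\bigr)(1-\delta_h)^{-b}.$$

Since 2^{h/2} grows faster than 2^{h/3}, the product R of all the R_h is finite.

Let λ∗x be the number with odds λO(x). We have

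$$O(x\vee y)=O(x)+O(y)+O(x)O(y),$$

and the reciprocals of the odds obey the same identity for ∧. Thus for λ ≥ 1 and either gate ∘,

$$(\lambda*x)\circ(\lambda*y)\ \ge\ \lambda*(x\circ y).$$

For λ ≤ 1 the inequality is reversed.

Put y₁ = R∗max(α,β). By induction on height, the unpadded computation from y₁ gives at least (R_hR_{h+1}⋯)∗z ≥ z at a node of height h and probability z. The lower bound follows in the same way from y₀ = R^{−1}∗min(α,β). ∎

We can now choose θ. Write d−1 = Lτ+ρ with 0 ≤ ρ < L. In an unpadded computation from y, the values of the row 0 types at height ρ form an initial state of the system. The values at the children of the root are obtained from it by τ updates.

A seed's formula has at most one gate, so its initial value is y, y∧y, or y∨y. The initial state is therefore θ-admissible if θ ≤ min(y, 1−y)². Since y₀ and y₁ do not depend on the system, we may choose θ before building the system. One θ serves any finite list of separated pairs, each with its parity.

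Put D = LD₀. If DB^k ≤ d ≤ DB^{k+1}, then τ lies in the range of Proposition 1, and τ ≥ d/L−1. Applying that proposition to both computations of Lemma 4 gives the following result.

**PROPOSITION 2.** For any finite list of separated pairs, the tree can be built so that the following holds for each pair and every d of its parity with DB^k ≤ d ≤ DB^{k+1}. If q_k and q_{k+1} are both in E₊ (both outside E₊), then the "+" child of the root has bit 1 (bit 0), except with probability at most 2^{1−d/L}. The same holds for E₋ and each "−" child.

*Proof of Theorem 1.* Let E₊ be the set of states marked 1, and E₋ the set marked 0. For each parity, let t be the least threshold for which (α_t, β_t) is separated. It exists because P is regular and discriminating. Apply Proposition 2 to these two pairs.

If t > 1, the minimality of t and the regularity of P imply that α_{t−1} and β_{t−1} both exceed ξ_d. Apply Lemma 1 to the smaller of them. By monotonicity, each child of the root has value at least t−1, except with probability O(2^{−d}). If t = 1, this lower bound is certain.

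Outside an event of probability at most C2^{−d/L}, where C ≥ 1 depends only on b and P, we therefore have the following.

- If μ = 1, the correct move has value at least t, and all the others have value below t.
- If μ = 0, the correct move has value below t, and all the others have value at least t.
- If μ = 1/b, all moves have value exactly t−1.

Thus |Q(d)−μ| ≤ C2^{−d/L}. Taking D₀ ≥ log(100C) gives the stated bound. The construction depends on P only through fixed choices of θ and C, so it is computable from the machine. ∎

## MORE GENERAL RESULTS

We now return to Nau's question. Part (a) of the next theorem is essentially contained in [9, 10, 12]. Part (b) shows that among regular vectors it is the only decidable case.

**THEOREM 2.** Let b ≥ 2 and let P be regular.

(a) If P is not discriminating, then every b-ary game tree is P-pathological.

(b) If P is discriminating, then the set of tables which generate P-pathological b-ary trees is Σ₂-hard. In particular, neither it nor its complement is recursively enumerable. Moreover, for any two of the limits 0, 1/b, and 1, no algorithm can tell which is the limit of Q(d), even when promised that one of them is.

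*Proof.* (a) Fix the parity of d. For each t, the numbers α_t and β_t lie strictly on the same side of ξ_d. Let v be the largest t for which both are above it, or 0 if there is none. The probability that a node has value at least t lies between the corresponding probabilities for U₊ and U₋. By Lemma 1, all children of the root have value v with probability tending to 1. The move is then chosen uniformly.

(b) Deciding whether a program prints only finitely often is Σ₂-complete [16]. Simulate the program by a counter machine which spends two consecutive steps in states marked 1 whenever the program prints. Mark every other state 1/b. By Theorem 1, Q(d) → 1/b if the program prints finitely often. Otherwise lim sup Q(d) = 1.

For the last assertion, mark the halting state of a machine with one of the two limits and all other states with the other. The limit of Q(d) then tells whether the machine halts. ∎

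Independence of errors is a strong assumption, and pathology has often been attributed to independence assumptions or to coarse evaluations [1, 3, 11]. The undecidability of the limiting quality of play requires neither independence nor a finite range.

**THEOREM 3.** Let b ≥ 2.

(a) Fix 0 < ε₁ ≤ ε₂ < 1−ξ. Consider all random win/loss evaluation functions with the following property. At each depth, the nodes can be ordered so that the probability of misjudging a node, conditional on the evaluations of the earlier ones, always lies in [ε₁, ε₂]. Then the conclusion of Theorem 1 holds for all these functions, with the same tree and the same D and B.

(b) Let f be the sign ±1 of the node plus independent Gaussian noise of any fixed positive variance. Then the conclusion of Theorem 1 holds for machines whose marks are all 0 or 1.

*Proof.* (a) Generate the evaluations in the given order from independent uniform random variables. This places the horizon bits above an independent family with (α,β) = (1−ε₂, ε₁), and below one with (α,β) = (1−ε₁, ε₂). Both pairs are separated for both parities. Apply Proposition 2 to these four cases. Backed-up bits are increasing functions of the horizon bits, so its bounds also hold for the dependent family. The three cases in the proof of Theorem 1 follow with t = 1, by a union bound over the children of the root.

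(b) Here α_t and β_t are continuous in the real threshold t. They decrease from 1 to 0, with α_t > β_t. So each parity has a threshold whose pair is separated. Apply Proposition 2, and use the cases μ = 0 and μ = 1 in the proof of Theorem 1. ∎

The bound 1−ξ in part (a) cannot be raised. If errors are independent with a common rate in (1−ξ, 1/2], then Theorem 2(a) makes every tree pathological.

## DISCUSSION

Nau expected a general criterion for pathology to be hard to prove because an arbitrary tree gives no recursion. Theorem 2 shows that the difficulty remains when there is a recursion. It remains on complete binary trees, with a win/loss evaluation function which is right 99 percent of the time.

The theorem also limits what any explanation of pathology can achieve. The branching factor and the evaluation model are fixed in Theorem 2(b). No computable measure of the clustering of good and bad positions, combined with a computable test, can therefore decide pathology for all finite-state trees.

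Experiments face a similar limit. Mark the halting state of a machine 0 and its other states 1. From depth D onward, the player is right at least 99 percent of the time until the machine is about to halt. If it does halt, he is almost always wrong at all much greater depths. No computable function of the table bounds the depth at which this happens.

The convergence theorems of [5, 12] for identically distributed leaves also fail once a finite table chooses between two leaf distributions. If the marks alternate in blocks, the minimax value of the correct move does not converge in distribution along any arithmetic progression of depths.

The trees constructed here are enormous and artificial, and the results concern the minimax decision at the root. They leave room for exact criteria on restricted families, for theorems about random trees, and for better behavior under other backup rules. It would be interesting to know how few types suffice for undecidability, and which structural properties of commonly played games restore decidability.
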